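# High-Dimensional Optimality of Message Passing among Memory-Bounded Multi-Pass Algorithms on Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regression problems with $n$ proportional to $d$ have a hard phase, where accurate estimation is statistically possible but no known efficient method improves on approximate message passing (AMP). Existing proofs that the AMP error cannot be improved restrict the form of the algorithm, for example to a bounded number of Lipschitz first-order steps. This work proves the same barrier under restrictions on resources alone. A learner that makes $p$ passes over the data with $M$ bits of memory needs $pM=\Omega(d^2)$ to improve on the AMP threshold by any constant, however much computation it performs. Below that budget its success probability is exponentially small. We also show that $\Omega(d)$ exact, adaptive matrix–vector products are necessary, which is the optimal order. The results hold for Gaussian designs, every sub-Gaussian product prior, and every output channel applied after Gaussian noise of positive variance.

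## 1 Introduction

Generalized linear models (GLMs) include compressed sensing, probit classification and phase retrieval. When the sample size and the dimension grow proportionally, two error levels are known exactly. One is the Bayes error (Barbier et al., 2019). The other is the error of AMP (Donoho et al., 2009; Rangan, 2011), which follows a scalar recursion called state evolution (Bayati and Montanari, 2011). The two can be far apart. A long-standing conjecture holds that, in noisy problems, efficient algorithms cannot improve on AMP (Zdeborová and Krzakala, 2016).

Rigorous support for the conjecture is of two kinds. Results that reach the exact AMP error concern special algorithms, such as first-order methods whose number of iterations stays fixed as $d\to\infty$. Results for arbitrary memory-bounded algorithms identify the order of the sample complexity. They cannot detect the hard phase, which occupies only a constant-factor range of sample sizes. This leaves open whether a learner with nearly linear memory could cross the barrier by using unusual updates, or by making, say, $\sqrt d$ passes.

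We show that it cannot. Our contributions are the following.

- **Self-improvement** (Section 3). Suppose a short transcript yields an estimate slightly better than the AMP threshold. Then, with a little side information, it yields a strictly better one. This lets us delete the transcript piece by piece.
- **Communication and memory** (Section 4.1). Passing the threshold requires $\Omega(d^2)$ bits of communication among players who each hold a small fraction of the data. Hence $pM=\Omega(d^2)$, and a learner with $O(d\log d)$ bits needs $\Omega(d/\log d)$ passes.
- **Matrix–vector queries** (Section 4.2). Passing the threshold requires $\Omega(d)$ products with the design matrix or its transpose, with arbitrary processing between them. To our knowledge, the barrier was previously established only for a bounded number of products with Lipschitz processing.

### 1.1 Related Work

Earlier lower bounds restrict either the form of the algorithm or its resources.

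On the first side, the closest work is by Celentano, Montanari and Wu (2020). They prove that Bayes-AMP is optimal among first-order methods with separable Lipschitz updates and a fixed number of iterations. Montanari and Wu (2022) remove separability. Those results give the optimal error at each iteration. Ours concerns the limiting error and allows any $o(d)$ iterations. Related barriers are known for convex penalties (Celentano and Montanari, 2022) and, in rank-one matrix estimation, for polynomials of constant degree (Montanari and Wein, 2022).

On the resource side, Raz (2016) proved memory–sample tradeoffs for parity learning, and Lyu et al. (2023) treated a constant number of passes. One-pass regression was studied by Steinhardt and Duchi (2015) and Sharan et al. (2019). OpenAI (2026) proves that $O(d^2)$ memory forces $\Omega(d\log(1/\epsilon))$ noiseless samples, also by a backward induction on success probability. Communication arguments give bounds for sparse estimation, correlation detection, tensor PCA and non-Gaussian component analysis (Braverman et al., 2016; Dagan and Shamir, 2018; Dudeja and Hsu, 2024). See also arXiv:2612.42591 for the last problem. Query lower bounds are known for eigenvectors and ill-conditioned least squares (Simchowitz et al., 2018; Braverman et al., 2020). We know of no result on this side that identifies the AMP error.

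Our proof uses several existing tools:

- the rectangle property of protocols (see Bar-Yossef et al., 2004);
- the reduction from streaming to communication (Alon et al., 1999);
- decorrelation of a posterior by weak Gaussian observations (Eldan, 2020; El Alaoui and Montanari, 2022);
- Stein's method for concentration and for local fields (Chatterjee, 2007, 2010).

## 2 Background

**Problem Setup.** Fix $\alpha>0$ and let $n=\lfloor\alpha d\rfloor$. The design is $A=W/\sqrt d$, where $W\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. The goal is to estimate a signal $\theta\in\mathbb R^d$, independent of $W$, from $A$ and labels $y\in\mathbb R^n$.

**Assumption 1.** The coordinates of $\theta$ are independent with a common non-degenerate sub-Gaussian law $\mu$, normalized to have second moment $1$.

**Assumption 2.** For some $\sigma>0$ and some Markov kernel $K$ on $\mathbb R$,
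$$z=A\theta,\qquad \zeta=z+\sigma\xi,\qquad y_i\sim K\big(\cdot\mid \zeta_i/\sqrt{1+\sigma^2}\big).$$
Here $\xi\sim N(0,I_n)$ is independent of $(\theta,W)$, and the labels are drawn independently given $\zeta$.

No regularity of $K$ is required. Linear regression, probit regression and the phase retrieval model $y_i=|\zeta_i|$ are special cases.

**Definition 1 (Protocol).** The rows of $W$ are partitioned among players. All players know $y$ and a shared random seed. They write bits on a public board, one at a time. The next writer is determined by $y$, the seed and the board. The bit may also depend arbitrarily on the writer's rows. The estimate $\hat\theta$ is a function of $y$, the seed and the final transcript $\Pi$.

The main example is the learner below. Its maps are arbitrary measurable functions and may depend on a random seed.

> **Algorithm 1: A $p$-pass learner with $M$ bits**
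>
> 1. Initialize a state $S\in\{0,1\}^M$.
> 2. For $\ell=1,\dots,p$ and $i=1,\dots,n$, set $S\leftarrow\mathrm{update}_{\ell,i}(S,\text{row }i\text{ of }A,y)$.
> 3. Return $\hat\theta(S,y)$.

**State Evolution.** For $\theta_0\sim\mu$ and an independent standard Gaussian $Z_0$, let
$$\operatorname{mmse}(\lambda)=\mathbb E\operatorname{Var}\big(\theta_0\mid\lambda\theta_0+\sqrt\lambda Z_0\big).$$
For $v\in[0,1]$, consider the scalar model
$$\omega_0\sim N(0,1-v),\quad z_0\mid\omega_0\sim N(\omega_0,v),\quad \zeta_0=z_0+\sigma\xi_0,\quad y_0\sim K\big(\cdot\mid\zeta_0/\sqrt{1+\sigma^2}\big),\tag{1}$$
where $\xi_0$ is an independent standard Gaussian. Define
$$J(v)=\sigma^{-2}\,\mathbb E\big[\mathbb E[\xi_0\mid y_0,\omega_0]^2\big],\qquad \Psi(v)=\operatorname{mmse}(\alpha J(v)).$$
State evolution is the recursion $v^{(t+1)}=\Psi(v^{(t)})$ with $v^{(0)}=\operatorname{Var}(\mu)$.

**Lemma 2.1.** *$J$ is non-increasing and $\Psi$ is non-decreasing in $v$. For fixed $K$, both are continuous in $(v,\sigma)\in[0,1]\times(0,\infty)$.*

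**Definition 2 (AMP threshold).** $v_{\rm alg}=\sup\{v\in(0,1]:\Psi(v)>v\}$.

## 3 Smoothed Protocols: A Self-Improvement Property

A protocol may depend discontinuously on $W$, which obstructs Gaussian integration by parts. We therefore move a little of the label noise into the design. For $\eta\in(0,1)$, call a protocol *$\eta$-smoothed* if the players receive the rows of
$$\widehat W=\sqrt{1-\eta}\,W+\sqrt\eta\,W'$$
in place of those of $W$. Here $W'$ is an independent copy of $W$, and the labels are still generated from $W$. Write $\rho=\|\theta\|^2/d$.

**Lemma 3.1 (Noise Transfer).** *Suppose $\sigma'^2=(1-\eta)\sigma^2-\eta>0$. Let $P$ be the law of $(\theta,W,y)$ at noise level $\sigma$, and $P'$ the law of $(\theta,\widehat W,y)$ at noise level $\sigma'$. There are $C,\delta_0>0$ such that, for every event $E$ and every $\delta\le\delta_0$,*
$$P(E)\le P(|\rho-1|>\delta)+e^{C\delta^2n}P'(E)^{1/2}.$$

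It thus suffices to study smoothed protocols. The analysis uses two weak observations of $X=(\theta,\zeta)\in\mathbb R^{d+n}$:
$$G'=\varepsilon X+\sqrt\varepsilon Z',\qquad G=sX+\sqrt sZ,\qquad s\sim\mathrm{Unif}[0,\varepsilon].$$
The vectors $Z,Z'$ are standard Gaussian. The variables $s,Z,Z'$ are independent of each other and of the data. The players see neither $G$ nor $G'$.

**Theorem 3.2 (Self-Improvement).** *Fix $\eta\in(0,1)$ and $v_*\in(0,1]$ with $\Psi(v_*)>v_*$. There is $v_1<v_*$ such that the following holds for every sufficiently large integer $k$. Put*
$$\varepsilon=1/k,\qquad L=k^2,\qquad \kappa=e^{-k},$$
*and let $d\ge e^k$. Let $\Pi$ be the transcript of a deterministic $\eta$-smoothed protocol with at most $\kappa d^2$ bits and $L$ players, each holding at most $2n/L$ rows. Let $x$ be a function of $(y,\Pi,G')$, and suppose that*
$$\mathcal E=\{\|x-\theta\|^2\le v_*d\}$$
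*has probability at least $e^{-\kappa d}$. Then, under $Q=P(\cdot\mid\mathcal E)$,*
$$\mathbb E_Q\big\|\theta-\mathbb E_Q[\theta\mid y,\Pi,s,G]\big\|^2\le v_1d.$$

The proof rests on one observation. The gradient of the transcript's log-likelihood with respect to a player's rows has small Frobenius norm, and it is determined by those rows and the public information. The player's remaining uncertainty is spread over many directions, so it is nearly orthogonal to this gradient. Integration by parts therefore works as if the transcript were absent. The resulting identities show that, when the posterior variance per coordinate is $v$, the error of $x$ is at least $\Psi(v)$.

## 4 Resource–Accuracy Tradeoffs

### 4.1 Communication and Memory

The gain from $v_*$ to $v_1$ pays for deleting $\Omega(d)$ bits of the transcript, at the cost of a constant factor in success probability. Repeating this removes the whole transcript.

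**Theorem 4.1 (Communication Barrier).** *For every $v<v_{\rm alg}$ there is $c>0$ such that the following holds for all large $d$. Every protocol with at most $cd^2$ bits, in which each player holds at most $cd$ rows, satisfies*
$$P\big(\|\hat\theta-\theta\|^2\le vd\big)\le e^{-cd}.$$

Some limit on the size of a player is necessary, since a player holding all the rows can compute the Bayes estimate. The number of rounds is unrestricted.

**Corollary 4.2 (Memory–Pass Tradeoff).** *For every $v<v_{\rm alg}$ there is $c>0$ such that, for all large $d$, every learner of the form of Algorithm 1 with $pM\le cd^2$ satisfies $P(\|\hat\theta-\theta\|^2\le vd)\le e^{-cd}$.*

### 4.2 Matrix–Vector Queries

A *query algorithm* knows $y$ and adaptively requests products $Aw$ or $A^\top w$. The answers are exact real vectors, and all other computation is unrestricted.

**Theorem 4.3 (Query Barrier).** *For every $v<v_{\rm alg}$, every sequence of randomized query algorithms making $o(d)$ queries satisfies $P(\|\hat\theta-\theta\|^2\le vd)\to0$.*

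The order is optimal, because $d$ queries reveal $A$.

**Remark on Tightness of the Threshold.** Suppose the scalar posterior-mean maps used by Bayes-AMP are Lipschitz, as in linear regression with a bounded prior. Then its normalized squared error after $t$ iterations converges in probability to $v^{(t)}$ (Javanmard and Montanari, 2013; Celentano et al., 2020). This takes $O(t)$ queries or, after rounding, $O(t)$ passes with $O(d\log d)$ bits.

Let $v^{(\infty)}=\lim_tv^{(t)}$. Monotonicity of $\Psi$ gives $v_{\rm alg}\le v^{(\infty)}$. If $J(v^{(0)})>0$, strict monotonicity of $\operatorname{mmse}$ gives $v_{\rm alg}(\alpha)\ge v^{(\infty)}(\alpha')$ for every $\alpha'>\alpha$. Hence $v_{\rm alg}=v^{(\infty)}$ at every continuity point of the monotone function $v^{(\infty)}(\cdot)$.

Under these conditions, for all but countably many $\alpha$, $v_{\rm alg}$ is therefore the exact optimal error among learners with $pM=o(d^2)$. The same holds among algorithms with $o(d)$ queries.

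## 5 Examples

**Binary Signals.** Let $\mu$ be uniform on $\{\pm1\}$, let $y=\zeta$, and take $\alpha=0.09$. Then $J(v)=1/(v+\sigma^2)$, and $\operatorname{mmse}(\lambda)\ge1-\lambda$ by Fact A.1. So $\Psi(0.9)>0.9$ for every $\sigma>0$. Every learner with $pM=o(d^2)$ has normalized squared error above $0.9$ with high probability.

In contrast, for any $\delta>0$ and all small enough $\sigma$, one pass with $O(d^2)$ bits achieves error $\delta$. Round the entries of $W$ to multiples of $\sigma$ and store them, which takes $O(d^2)$ bits with high probability. The rounding errors are independent, symmetric and bounded by $\sigma$. The stored design $\bar A$ therefore satisfies $\|\bar A-A\|_{\rm op}\le C\sigma$ with high probability.

A minimizer $\hat\theta$ of $\|y-\bar Ax\|$ over $\{\pm1\}^d$ then has $\|A(\hat\theta-\theta)\|\le C'\sigma\sqrt n$. A fixed $x$ with $\|x-\theta\|^2\ge\delta d$ satisfies this inequality with probability at most $(C''\sigma/\sqrt\delta)^n$. A union bound over $2^d$ points proves the claim. The order $d^2$ in Section 4.1 is thus attained.

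**Phase Retrieval.** Let $\mu$ have mean zero and suppose $K(\cdot\mid t)=K(\cdot\mid-t)$. Write $\bar\zeta_0=\zeta_0/\sqrt{1+\sigma^2}$. Fact A.1 and (4) below give, as $q\downarrow0$,
$$\Psi(1-q)=1-\alpha\gamma q+o(q),\qquad \gamma=\frac{\mathbb E\big[(\mathbb E[\bar\zeta_0^2\mid y_0]-1)^2\big]}{(1+\sigma^2)^2}.$$
So $v_{\rm alg}=1$ whenever $\alpha\gamma<1$. The value $1/\gamma$ is the spectral threshold of Mondelli and Montanari (2019). Below it, the bounds of Section 4 apply to every error level smaller than $1$, however sparse the fixed prior is. The same holds for error measured up to a global sign, since guessing the sign costs a factor of two in probability.

## 6 Discussion

We have shown that the AMP threshold is a barrier for all algorithms with subquadratic communication, and hence for memory-bounded multi-pass learners and for query algorithms. The bounds are unconditional. They do not settle the conjecture for polynomial-time algorithms that store the whole design.

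Several questions remain. Our constants come from a compactness argument and are not explicit. They depend on $\sigma$, so exactly noiseless channels are not covered. Corollary 4.2 uses the same row order in each pass. Random access to the rows, the setting raised by Sharan et al. (2019), destroys the rectangle structure and would need a further idea. Non-Gaussian designs and multi-index models are also natural next steps.

---

# Supplementary Material: Technical Proofs

## A Proofs for Sections 2 and 3

Besides standard sub-Gaussian tail bounds, we use two published results.

**Fact A.1** (Guo et al., 2005; Payaró and Palomar, 2009). *Let $X$ be a random vector with finite moments of all orders, and let $\mathcal F$ be a $\sigma$-field. Put $G_s=sX+\sqrt sZ$, where $Z$ is standard Gaussian and independent of $(X,\mathcal F)$. Let $e(s)=\mathbb E\|X-\mathbb E[X\mid\mathcal F,G_s]\|^2$. Then, for $s\ge0$,*
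$$\frac{d}{ds}I(X;G_s\mid\mathcal F)=\frac{e(s)}2,\qquad e'(s)=-\mathbb E\|\operatorname{Cov}(X\mid\mathcal F,G_s)\|_F^2.$$

Let $s$ be independent and uniform on $[0,\varepsilon]$. Let $U$ be any variable such that $Z$ is independent of $(X,\mathcal F,U)$. Integrating the two identities gives
$$\mathbb E\|\operatorname{Cov}(X\mid\mathcal F,s,G_s)\|_F^2\le\mathbb E\|X\|^2/\varepsilon,\tag{2}$$
$$\mathbb E\big\|\mathbb E[X\mid\mathcal F,U,s,G_s]-\mathbb E[X\mid\mathcal F,s,G_s]\big\|^2=\frac2\varepsilon I(U;G_\varepsilon\mid\mathcal F)\le\frac2\varepsilon I(U;X\mid\mathcal F).\tag{3}$$

**Fact A.2** (Chatterjee, 2007, Theorem 1.5). *Let $(V,V')$ be an exchangeable pair, let $D$ be bounded and antisymmetric, and put $f(V)=\mathbb E[D(V,V')\mid V]$. Suppose that, almost surely,*
$$\tfrac12\mathbb E\big[|(f(V)-f(V'))D(V,V')|\mid V\big]\le C_0.$$
*Then $P(|f(V)|\ge t)\le2e^{-t^2/(2C_0)}$.*

**Proof of Lemma 2.1.** Realize $\omega_0=B_{1-v}$ and $z_0=B_1$ for a Brownian motion $B$. By the Markov property,
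$$\mathbb E[\xi_0\mid y_0,\omega_0]=\mathbb E[\xi_0\mid y_0,(B_t)_{t\le1-v}].$$
The conditioning shrinks as $v$ grows, which proves monotonicity.

Next, $\mathbb E[\xi_0/\sigma\mid\zeta_0,y_0,\omega_0]=(\zeta_0-\omega_0)/(v+\sigma^2)$. Therefore
$$J(v)=\frac{v+\sigma^2-\mathbb E\operatorname{Var}(\zeta_0\mid y_0,\omega_0)}{(v+\sigma^2)^2}.\tag{4}$$
The law of $(\zeta_0/\sqrt{1+\sigma^2},y_0)$ depends only on $K$. The variable $\omega_0$ is a Gaussian observation of its first component, with signal-to-noise ratio $(1-v)/(v+\sigma^2)$. Continuity follows from Fact A.1. ∎

**Proof of Lemma 3.1.** Under $P'$, write $W=\sqrt{1-\eta}\,\widehat W+\sqrt\eta\,W''$, with $W''$ standard Gaussian and independent of $\widehat W$. Since $1+\sigma'^2=(1-\eta)(1+\sigma^2)$, the input to the kernel $K$ is
$$\frac{\widehat W\theta/\sqrt d+N(0,\tilde\sigma^2I_n)}{\sqrt{1+\sigma^2}},\qquad \tilde\sigma^2=\sigma^2+\frac{\eta(\rho-1)}{1-\eta}.$$
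Given $\theta$, the two models thus differ only in the variance of $n$ independent Gaussians. For a variance ratio $1+a$, the likelihood ratio has second moment $(1-a^2)^{-n/2}$. Apply Cauchy–Schwarz on $\{|\rho-1|\le\delta\}$. ∎

### A.1 Setup for Theorem 3.2

By continuity, choose $0<v_-<v_1<v_*$ with $\Psi(v_-)>v_*$. Suppose the theorem fails for this $v_1$. Then there is a sequence of counterexamples with $k\to\infty$.

In the rest of Section A, limits are taken along this sequence, and expectations are under $Q$ unless stated otherwise. Constants do not depend on $k$, $d$ or the player. Player $b$ holds $n_b$ rows, and a subscript $b$ denotes restriction to those rows.

Call a random quantity *tame* if each of its $L^p(Q)$ norms, $p<\infty$, stays bounded. Call it *negligible* if it is tame and its $L^1$ norm is at most $Ce^{-k/C}$. Write $U\approx V$ when $U-V$ is negligible. By Hölder's inequality, a negligible quantity times a tame one is negligible. Conditional expectation preserves both properties. A sum of negligible terms over the $L=k^2$ players tends to zero in $L^1$.

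We have $Q\le e^{\kappa d}P$ and $\kappa d\ge1$. Standard tail bounds under $P$ therefore show that $\|A\|_{\rm op}$ and $\|W'\|_{\rm op}/\sqrt d$ are tame. So are the norms of $\theta,\xi,z,\zeta,Z,Z'$ divided by $\sqrt d$. Bernstein's inequality gives
$$\rho\approx1,\qquad \|\xi_b\|^2/d\approx n_b/d.\tag{5}$$

We use three $\sigma$-fields:
$$\mathcal T=\sigma(y,\Pi,s,G),\qquad \mathcal G_b=\mathcal T\vee\sigma(A_b),\qquad \mathcal S=\mathcal T\vee\sigma(X,G').$$
Note that $\mathcal E\in\mathcal S$. Put $r=\xi/\sigma=(\zeta-A\theta)/\sigma^2$ and
$$m=\mathbb E[\theta\mid\mathcal T],\qquad v=\tfrac1d\,\mathbb E[\|\theta-m\|^2\mid\mathcal T],$$
$$m^b=\mathbb E[\theta\mid\mathcal G_b],\qquad u_b=\mathbb E[r_b\mid\mathcal G_b],\qquad \hat z_b=A_bm^b.$$
Stack the last two into vectors $u,\hat z\in\mathbb R^n$, and define
$$\lambda=\|u\|^2/d,\qquad H=A^\top u,\qquad N=A^\top(r-u),\qquad F=\alpha/\sigma^2.$$
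Our counterexamples have $\mathbb Ev>v_1$. We will show that $\lim\mathbb Ev\le v_-$ along a subsequence.

### A.2 Conditional laws

Below, $\partial_{ij}$ is the derivative in the $(i,j)$ entry of $A_b$. The other blocks and the variables generating $\mathcal S$ are held fixed.

**Lemma A.3.**

(i) *Given $\mathcal S$, the blocks $A_b$ are independent, with smooth positive densities. The gradient of the log-density of $A_b$ is*
$$-dA_b+r_b\theta^\top+\sqrt d\,\Gamma_b.$$
*Here $\Gamma_b$ is $\mathcal G_b$-measurable, $\|\Gamma_b\|_{\rm op}/\sqrt d$ is tame, and $\mathbb E\|\Gamma_b\|_F^2\le C\kappa d^2$.*

(ii) *For every polynomial $U$ in $(X,A_b)$,*
$$\partial_{ij}\mathbb E[U\mid\mathcal G_b]=\mathbb E[\partial_{ij}U\mid\mathcal G_b]+\operatorname{Cov}(U,r_i\theta_j\mid\mathcal G_b).$$

(iii) *$\mathbb E\|\operatorname{Cov}(X\mid\mathcal G_b)\|_F^2\le Ckd$ and $\sum_b\mathbb E\|m^b-m\|^2\le Ckd$.*

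**Proof.** (i) By the rectangle property,
$$\{\Pi=\pi\}=\bigcap_b\{\widehat W_b\in E_{\pi,b}(y)\},$$
where $E_{\pi,b}(y)$ is the set of inputs for which all of player $b$'s bits agree with $\pi$. Let $g_b$ be the probability of the $b$-th event over $W'_b$, evaluated at $\pi=\Pi$. It is a smooth positive function of $W_b$.

Under $P$, the density of $A$ given $\mathcal S$ is proportional to
$$\prod_b g_b\exp\Big(-\frac d2\|A_b\|_F^2-\frac{\|\zeta_b-A_b\theta\|^2}{2\sigma^2}\Big).$$
Conditioning on $\mathcal E\in\mathcal S$ leaves this unchanged. This gives the gradient, with
$$\Gamma_b=\nabla_{W_b}\log g_b=\sqrt{(1-\eta)/\eta}\;\mathbb E[W'_b\mid W,\mathcal S].$$
The first expression depends only on $(W_b,y,\Pi)$. The second gives the operator norm bound by Jensen's inequality.

Suppose a standard Gaussian vector is conditioned on an event of probability $g$ and then has mean $w$. Jensen's inequality gives $e^{\|w\|^2}\le e^{\|w\|^2/2}/g$, so $\|w\|^2\le2\log(1/g)$. Hence
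$$\|\Gamma_b\|_F^2\le(2/\eta)\log(1/g_b).$$
There are at most $e^{\kappa d^2}$ transcripts, and $\prod_bg_b$ is the $P$-probability of the realized one given $(W,y)$. Thus
$$P\Big(\sum_b\log(1/g_b)>\kappa d^2+t\Big)\le e^{-t}.$$
It follows that $\mathbb E\log(1/g_b)\le\kappa d^2+\kappa d+1\le3\kappa d^2$.

(ii) Let $P_b$ be the experiment in which $W_b$ is replaced by an independent copy after $(X,y)$ is generated and before the protocol runs. Then
$$\frac{dP}{dP_b}=\Big(1+\frac\rho{\sigma^2}\Big)^{n_b/2}\exp\Big(\frac{\|\zeta_b\|^2}{2(\sigma^2+\rho)}-\frac{\|\zeta_b-A_b\theta\|^2}{2\sigma^2}\Big).\tag{6}$$
Under $P_b$, the rectangle property makes $A_b$ independent of $(X,G',s,G)$ given $(y,\Pi)$. So the $Q$-law of $X$ given $\mathcal G_b$ is proportional to (6) times
$$P_b(\mathcal E\mid X,\mathcal T)\,P_b(dX\mid\mathcal T).$$
This last measure does not depend on $A_b$ and almost surely has all moments.

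Maximizing over $\zeta_b$ bounds (6) by $(1+\rho/\sigma^2)^{n_b/2}e^{\|W_b\|_{\rm op}^2/2}$. We may therefore differentiate under the integral. The logarithmic derivative of (6) is $r_i\theta_j$, which proves (ii).

(iii) The pair $(s,Z)$ remains independent of the other variables under $Q$, so the first bound is (2). For the second, use the conditional independence under $P_b$:
$$I_Q(A_b;X\mid y,\Pi)\le\mathrm{KL}(Q\|P_b)\le\kappa d+\frac{\mathbb E[n_b\rho+\|\zeta_b\|^2]}{2\sigma^2}.$$
These bounds sum to at most $Cd$. Now apply (3). ∎

Fix $b$, and write $\tilde\theta=\theta-m^b$ and $\tilde r=r_b-u_b$. Let $X^\dagger$ be a fresh sample from the $Q$-law of $X$ given $\mathcal G_b$. A dagger marks a quantity computed from $X^\dagger$ with the same $A_b,m^b,u_b$. The symbol $\mathbb E^\dagger$ averages over $X^\dagger$ only.

**Lemma A.4.**

(i) *Let $w$ be determined by $(\mathcal G_b,X^\dagger)$, with $\|w\|/\sqrt d$ tame. Then $\langle\tilde\theta,w\rangle/d$ and $\langle\tilde r,w\rangle/d$ are negligible, for $w$ of the appropriate dimension.*

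(ii) *Put $v^b=1-\|m^b\|^2/d$ and $\Delta_b=(n_b/\sigma^2-\|u_b\|^2)/d$. Then*
$$\langle\tilde\theta,\theta\rangle/d\approx v^b,\qquad \langle\tilde r,r_b\rangle/d\approx\|\tilde r\|^2/d\approx\Delta_b.$$
*The same holds for the daggered quantities.*

(iii) *$\|\Gamma_b\tilde\theta\|/d$ and $\|\Gamma_b^\top\tilde r\|/d$ are negligible.*

**Proof.** Both $\tilde\theta$ and $\tilde r$ are images of $X-\mathbb E[X\mid\mathcal G_b]$ under $\mathcal G_b$-measurable linear maps of tame operator norm. Let $\Sigma$ be the conditional covariance of either one. Then $\|\Sigma\|_F$ is at most a tame multiple of $\|\operatorname{Cov}(X\mid\mathcal G_b)\|_F$.

In (i), the conditional second moment of the inner product is at most $\|\Sigma\|_F\|w\|^2$. By Lemma A.3(iii), the normalized inner product has $L^1$ norm at most $C(k/d)^{1/4}$.

For (ii), expand $\|\theta\|^2$ and $\|r_b\|^2$, and use (i) and (5). The daggered quantities have the same joint law with $\mathcal G_b$.

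In (iii), the conditional second moment of the norm is at most $\|\Gamma_b\|_{\rm op}\|\Gamma_b\|_F\|\Sigma\|_F$, because $\Gamma_b$ is $\mathcal G_b$-measurable. Take square roots and apply Hölder's inequality. The expected norm is at most
$$Cd^{1/4}(\kappa d^2)^{1/4}(kd)^{1/4}=C(\kappa k)^{1/4}d.\qquad∎$$

By (5), both $\|r_b\|^2/d$ and $\|u_b\|^2/d$ have $L^p$ norm $O(1/L)$ for each $p$. Let $\bar\lambda=\mathbb E[\lambda\mid\mathcal S]$. The vectors $u_b$ are independent given $\mathcal S$, so
$$\mathbb E(\lambda-\bar\lambda)^2\le\sum_b\mathbb E\|u_b\|^4/d^2\le C/L.\tag{7}$$

### A.3 Scalar limits

Choose a row $i$ and a column $j$ uniformly and independently. The vectors
$$(z_i,\zeta_i,y_i,\hat z_i,u_i,v,\lambda)\qquad\text{and}\qquad(\theta_j,x_j,m_j,H_j,N_j,v,\lambda)$$
are tight. All entries other than $y_i$ have bounded second moments. For $y_i$, tightness follows from the law of large numbers in the proof of Lemma A.6(i).

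Pass to a subsequence along which both vectors converge in law. We denote the limits by the subscript $0$ and keep the names $v,\lambda$. By (5), the limits satisfy $0\le v\le1$ and $0\le\lambda\le F$. Define
$$\omega_0=\hat z_0-vu_0,\qquad r_0=(\zeta_0-z_0)/\sigma^2.$$

**Lemma A.5 (Integration by Parts).**

(i) *Given $(\zeta_0,y_0,\hat z_0,u_0,v,\lambda)$,*
$$z_0\sim N\Big(\frac{\sigma^2\omega_0+v\zeta_0}{\sigma^2+v},\ \frac{v\sigma^2}{\sigma^2+v}\Big).$$

(ii) *Given $(\theta_0,x_0,m_0,H_0,v,\lambda)$, the variable $N_0$ is Gaussian with mean $-\lambda(\theta_0-m_0)$ and variance $F-\lambda$.*

**Proof.** Let $f\in\mathbb R^{n_b}$ and $\Phi\in\mathbb R^d$ be smooth in $A_b$. Lemma A.3(i) gives
$$\mathbb E\frac{f^\top A_b\Phi}{d}=\frac1{d^2}\mathbb E\Big[\langle f,r_b\rangle\langle\Phi,\theta\rangle+\sum_{i,j}\partial_{ij}(f_i\Phi_j)\Big]+\mathbb E\frac{f^\top\Gamma_b\Phi}{d^{3/2}}.\tag{8}$$
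For the choices below, all functions and derivatives involved have finite moments, so a cutoff argument justifies (8). Lemma A.3(ii) gives
$$\partial_{ij}m^b_l=\mathbb E^\dagger[\tilde\theta^\dagger_lr^\dagger_i\theta^\dagger_j],\qquad \partial_{ij}u_l=-\delta_{il}\frac{m^b_j}{\sigma^2}+\mathbb E^\dagger[\tilde r^\dagger_lr^\dagger_i\theta^\dagger_j].\tag{9}$$
Also, $\partial_{ij}r_l=-\delta_{il}\theta_j/\sigma^2$.

*Part (i).* For a smooth compactly supported $\varphi$, take
$$\Phi=\tilde\theta,\qquad f_i=\varphi(z_i,\zeta_i,y_i,\hat z_i,u_i,v,\bar\lambda).$$
Only the arguments $z_i,\hat z_i,u_i$ depend on $A_b$. The last term of (8) is negligible by Lemma A.4(iii). From (9),
$$\begin{aligned}
\sum_{i,j}f_i\,\partial_{ij}\tilde\theta_j&=-\mathbb E^\dagger[\langle f,r_b^\dagger\rangle\langle\tilde\theta^\dagger,\theta^\dagger\rangle],\\
\sum_j\tilde\theta_j\,\partial_{ij}z_i&=\langle\tilde\theta,\theta\rangle,\\
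\sum_j\tilde\theta_j\,\partial_{ij}\hat z_i&=\langle\tilde\theta,m^b\rangle+\mathbb E^\dagger[(A_b\tilde\theta^\dagger)_i\,r_i^\dagger\langle\tilde\theta,\theta^\dagger\rangle],\\
\sum_j\tilde\theta_j\,\partial_{ij}u_i&=-\langle\tilde\theta,m^b\rangle/\sigma^2+\mathbb E^\dagger[\tilde r_i^\dagger r_i^\dagger\langle\tilde\theta,\theta^\dagger\rangle].
\end{aligned}$$
In (8), the last two lines are multiplied by bounded derivatives of $\varphi$, summed over $i$ and divided by $d^2$. They are negligible by Cauchy–Schwarz in $i$ and Lemma A.4(i). Applying Lemma A.4(ii) to the remaining terms yields
$$\frac1d\,\mathbb E\sum_{i\in b}\Big[f_i(z_i-\hat z_i)-v^b\big(f_i(r_i-u_i)+\partial_z\varphi\big)\Big]\approx0.$$

We now sum over $b$ and replace $v^b$ by $v$. The coefficient of $v^b$ has $L^p$ norm $O(1/L)$, and $v\approx1-\|m\|^2/d$. By Lemma A.3(iii), the replacement costs at most
$$\frac CL\sum_b\big(\mathbb E\|m^b-m\|^2/d\big)^{1/2}+o(1)\le C\sqrt{k/L}+o(1)\to0.$$
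Using (7) and passing to the limit, we obtain
$$\mathbb E\Big[\Big(z_0-\omega_0-\frac{v(\zeta_0-z_0)}{\sigma^2}\Big)\varphi-v\,\partial_z\varphi\Big]=0.$$
Take $\varphi$ to be a product of a function of $z_0$ and a function of the other arguments. Stein's characterization of the Gaussian law, applied conditionally, gives (i). It also covers the degenerate case $v=0$.

*Part (ii).* Now take
$$f=\tilde r,\qquad \Phi_j=\varphi(\theta_j,x_j,m_j,H_j,N_j,v,\bar\lambda).$$
Only $H_j$ and $N_j$ depend on $A_b$, through the summands $A_b^\top u_b$ and $A_b^\top\tilde r$. The last term of (8) is again negligible. From (9),
$$\begin{aligned}
\sum_{i,j}\Phi_j\,\partial_{ij}\tilde r_i&=-n_b\langle\tilde\theta,\Phi\rangle/\sigma^2-\mathbb E^\dagger[\langle\tilde r^\dagger,r_b^\dagger\rangle\langle\theta^\dagger,\Phi\rangle],\\
\sum_i\tilde r_i\,\partial_{ij}H_j&=\langle\tilde r,u_b\rangle-(A_b^\top\tilde r)_jm^b_j/\sigma^2+\mathbb E^\dagger[\langle\tilde r,r_b^\dagger\rangle(A_b^\top\tilde r^\dagger)_j\theta_j^\dagger],\\
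\sum_i\tilde r_i\,\partial_{ij}N_j&=\|\tilde r\|^2-(A_b^\top\tilde r)_j\tilde\theta_j/\sigma^2-\mathbb E^\dagger[\langle\tilde r,r_b^\dagger\rangle(A_b^\top\tilde r^\dagger)_j\theta_j^\dagger].
\end{aligned}$$
In (8), the last two lines are multiplied by bounded derivatives of $\varphi$, summed over $j$ and divided by $d^2$. Their middle terms contribute $O(1/d)$. The terms containing $\langle\tilde r,u_b\rangle$ or $\langle\tilde r,r_b^\dagger\rangle$ are negligible by Lemma A.4(i). With Lemma A.4(ii), equation (8) becomes
$$\mathbb E\frac{\langle A_b^\top\tilde r,\Phi\rangle}d\approx\mathbb E\Big[-\frac{\|u_b\|^2}d\cdot\frac{\langle\theta-m^b,\Phi\rangle}d+\frac{\Delta_b}d\sum_j\partial_N\varphi\Big].$$

Sum over $b$ and replace $m^b$ by $m$. By Cauchy–Schwarz and Lemma A.3(iii), this costs $O(\sqrt{k/L})$. Using (7), the limit is
$$\mathbb E\big[(N_0+\lambda(\theta_0-m_0))\varphi-(F-\lambda)\partial_N\varphi\big]=0.$$
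Stein's characterization gives (ii). ∎

The next lemma records properties of the model that survive the conditioning on $\mathcal E$.

**Lemma A.6 (Typicality).**

(i) *The triple $(z_0,\zeta_0,y_0)$ is independent of $(v,\lambda)$ and has the law given by (1). The pair $(\theta_0,H_0+N_0)$ is independent of $(v,\lambda)$ and has law $\mu\otimes N(0,F)$.*

(ii) *Given $(z_0,y_0)$, the variable $\zeta_0$ is independent of $(\hat z_0,u_0,v,\lambda)$.*

(iii) *Let $Y_0=H_0+N_0+F\theta_0$. The law of $\theta_0$ given $(Y_0,x_0,m_0,H_0,v,\lambda)$ is proportional to $e^{Y_0t-Ft^2/2}\mu(dt)$.*

**Proof.** Let $P^\circ$ be the experiment $P$ with $G'$ and $G$ replaced by pure noise, $\sqrt\varepsilon Z'$ and $\sqrt sZ$. The Gaussian likelihood ratio gives
$$\mathrm{KL}(Q\|P^\circ)\le\kappa d+\varepsilon\,\mathbb E\|X\|^2+\sqrt\varepsilon\,\mathbb E\big[\|X\|(\|Z\|+\|Z'\|)\big]=o(d).$$
For any event $E$,
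$$Q(E)\le\frac{\mathrm{KL}(Q\|P^\circ)+\log2}{\log(1/P^\circ(E))}.$$
So an event of $P^\circ$-probability $e^{-\Omega(d)}$ has $Q$-probability $o(1)$. When working under $P^\circ$, we regard $x,m,H,\hat z,u,v,\lambda$ as fixed measurable functions of $(W,W',y,s,G,G')$.

(i) Under $P^\circ$ and given $\theta$, the triples $(z_i,\zeta_i,y_i)$ are i.i.d. Their law tends in total variation to that in (1) as $\rho\to1$. Given $(\theta,\xi)$, the coordinates of $H+N=A^\top r$ are i.i.d. $N(0,\|r\|^2/d)$.

By Hoeffding's and Bernstein's inequalities, the empirical average of any bounded measurable function of $(z_i,\zeta_i,y_i)$, or of $(\theta_j,H_j+N_j)$, is close to its claimed limit except with exponentially small probability. It therefore converges in $Q$-probability to a constant. This gives both the laws and the independence from $(v,\lambda)$.

(ii) Under $P^\circ$, condition on $(\theta,W,W',y,s,G,G')$. The $\zeta_i$ are then independent, and the law of $\zeta_i$ is that of $\zeta_0$ given $(z_0,y_0)=(z_i,y_i)$.

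Let $f$ be bounded and measurable with $\mathbb E[f(z_0,\zeta_0,y_0)\mid z_0,y_0]=0$, and let $g$ be bounded and continuous. Hoeffding's inequality shows that
$$\frac1n\sum_if(z_i,\zeta_i,y_i)\,g(\hat z_i,u_i,v,\lambda)\to0$$
in $Q$-probability. To pass to the weak limit, approximate $f$ in $L^1$ by a bounded continuous function. The law of large numbers in (i) controls the approximation error. Hence $\mathbb E[fg]=0$ in the limit, which is (ii).

(iii) Under $P^\circ$, condition on $(W,W',\zeta,y,s,G,G')$. The law of $\theta$ is then proportional to
$$e^{-\|\zeta-A\theta\|^2/(2\sigma^2)}\mu^{\otimes d}(d\theta).$$
Put $F_j=\|Ae_j\|^2/\sigma^2$ and $Y_j=(A^\top r)_j+F_j\theta_j$. The variable $Y_j$ does not depend on $\theta_j$. Given the other coordinates, $\theta_j$ has law proportional to $e^{Y_jt-F_jt^2/2}\mu(dt)$.

Fix $a$ with $\mu([-a,a])>0$ and $\mu(\{\pm a\})=0$. Condition further on the positions and values of the coordinates outside $[-a,a]$, and call the other coordinates free. For a bounded continuous $\chi$, let $\langle\chi\rangle_{Y,F_j}$ be its mean under the law proportional to $1_{|t|\le a}e^{Yt-F_jt^2/2}\mu(dt)$. Let $\varphi$ be smooth and compactly supported. Let $c_j=g(x_j,m_j,H_j,v,\lambda)$ with $g$ bounded and continuous. Define
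$$f(\theta)=\frac1d\sum_{j\text{ free}}\psi_j(\theta_j,Y_j),\qquad \psi_j(t,Y)=c_j\varphi(Y)\big(\chi(t)-\langle\chi\rangle_{Y,F_j}\big).$$
The functions $\psi_j$ and their first two $Y$-derivatives are uniformly bounded, because the tilted laws are supported on $[-a,a]$.

Form $\theta'$ by choosing $j$ uniformly and, if it is free, resampling $\theta_j$ from its conditional law. The pair $(\theta,\theta')$ is exchangeable. The function
$$D(\theta,\theta')=c_j\varphi(Y_j)\big(\chi(\theta_j)-\chi(\theta'_j)\big)$$
is bounded and antisymmetric, and $\mathbb E[D\mid\theta]=f(\theta)$.

Let $U$ be the off-diagonal part of $A^\top A/\sigma^2$. Resampling coordinate $j$ changes $Y_l$ by $-U_{lj}(\theta'_j-\theta_j)$. Put $w_l=\partial_Y\psi_l(\theta_l,Y_l)$ for free $l$, and $w_l=0$ otherwise. Taylor's theorem gives
$$|f(\theta')-f(\theta)|\le\frac Cd\big(1+|(Uw)_j|+\|Ue_j\|^2\big).$$
The average of the right side over $j$ is at most $C(1+\|U\|_{\rm op})^2/d$. The norm $\|U\|_{\rm op}$ is bounded by a constant except with exponentially small probability. Fact A.2 therefore shows that $f(\theta)\to0$ in $Q$-probability.

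The $F_j$ are i.i.d. under $P^\circ$ and concentrate at $F$. By the same transfer, $F_j\to F$ in $Q$-probability for a uniformly random $j$. Passing to the limit,
$$\mathbb E\Big[1_{|\theta_0|\le a}\,g(x_0,m_0,H_0,v,\lambda)\,\varphi(Y_0)\big(\chi(\theta_0)-\langle\chi\rangle_{Y_0,F}\big)\Big]=0.$$
This identifies the conditional law on $[-a,a]$ up to normalization. Let $a\to\infty$ along a sequence. ∎

### A.4 Proof of Theorem 3.2

**Step 1: $\lambda\le\alpha J(v)$ almost surely on $\{v>0\}$.** Work in the limit, conditionally on $(v,\lambda)$ with $v>0$.

By Lemma A.5(i), given $(\zeta_0,y_0)$, the variable $z_0$ is an invertible affine function of $\omega_0$ plus independent Gaussian noise of known variance. Lemma A.6(i) fixes the law of $z_0$ given $(\zeta_0,y_0)$. Dividing characteristic functions therefore determines the law of $\omega_0$ given $(\zeta_0,y_0)$. Model (1) has both properties, so $(\omega_0,z_0,\zeta_0,y_0)$ has exactly the law (1).

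For bounded $g$, consider $\mathbb E[g(u_0)\mid\omega_0,z_0,\zeta_0,y_0]$. By Lemma A.5(i), it has a version that does not depend on $z_0$. By Lemma A.6(ii), it has a version that does not depend on $\zeta_0$. Given $(\omega_0,y_0)$, the law of $(z_0,\zeta_0)$ is equivalent to a product measure, since $z_0$ is a non-degenerate Gaussian given the other three variables. By Fubini's theorem, the conditional expectation depends only on $(\omega_0,y_0)$.

Thus $u_0$ is independent of $r_0$ given $(\omega_0,y_0)$. Cauchy–Schwarz gives
$$\mathbb E[r_0u_0\mid v,\lambda]\le\sqrt{J(v)\,\mathbb E[u_0^2\mid v,\lambda]}.\tag{10}$$

For a uniformly random row $i$, the variables $r_i^2$ are uniformly integrable along the sequence. Indeed, $r_i$ converges in law to $N(0,\sigma^{-2})$, and its second moment converges by (5). Since $u_i$ is a conditional expectation of $r_i$, the variables $u_i^2$ and $r_iu_i$ are also uniformly integrable.

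Before the limit, $\lambda=\|u\|^2/d$, and $\langle r-u,u\rangle/d\to0$ in $L^1$ by Lemma A.4(i). Testing against bounded continuous functions of $(v,\lambda)$ gives
$$\lambda=\alpha\,\mathbb E[u_0^2\mid v,\lambda]=\alpha\,\mathbb E[r_0u_0\mid v,\lambda].$$
With (10), this proves $\lambda\le\alpha J(v)$.

**Step 2: $\operatorname{mmse}(\lambda)\le v_*$ almost surely.** Put $h_0=H_0+\lambda m_0$ and $R=(h_0,x_0,m_0,v,\lambda)$. By Lemma A.5(ii),
$$Y_0=h_0+(F-\lambda)\theta_0+\sqrt{F-\lambda}\,Z_0,\tag{11}$$
where $Z_0$ is standard Gaussian and independent of $(\theta_0,R)$.

By Lemma A.6(i), $Y_0-F\theta_0\sim N(0,F)$ given $(\theta_0,v,\lambda)$. Dividing characteristic functions in (11) shows that
$$h_0\sim N(\lambda\theta_0,\lambda)\quad\text{given }(\theta_0,v,\lambda).\tag{12}$$

By (11) and Bayes' rule, the law of $\theta_0$ given $(Y_0,R)$ is its law given $R$, reweighted by
$$e^{(Y_0-h_0)t-(F-\lambda)t^2/2}.$$
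This also holds when $\lambda=F$, since then $Y_0=h_0$. Comparing with Lemma A.6(iii), the law of $\theta_0$ given $R$ is proportional to $e^{h_0t-\lambda t^2/2}\mu(dt)$. This is the posterior of the scalar channel (12).

Since $x_0$ is a component of $R$, and $\theta_0\sim\mu$ given $(v,\lambda)$,
$$\mathbb E[(\theta_0-x_0)^2\mid v,\lambda]\ge\operatorname{mmse}(\lambda).$$
On the other hand, $\|x-\theta\|^2\le v_*d$ holds $Q$-almost surely. Apply Fatou's lemma with non-negative bounded continuous test functions of $(v,\lambda)$. It shows that the left side is at most $v_*$.

**Step 3: Conclusion.** On $\{v>0\}$, the two steps give
$$\Psi(v)\le\operatorname{mmse}(\lambda)\le v_*<\Psi(v_-).$$
Since $\Psi$ is non-decreasing, $v\le v_-$ almost surely in the limit. Before the limit $v$ is tame, so $\lim\mathbb Ev\le v_-<v_1$. This contradicts the choice of the counterexamples. ∎

## B Proofs for Section 4.1

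Fix $\eta$ and $v_*$ as in Theorem 3.2. Fix a deterministic smoothed protocol with $L$ players as in that theorem, and let $\Pi_t$ be its first $t$ bits. An *estimator at time $t$* is a function $x$ of $(y,\Pi_t,G')$. It *succeeds* if $\|x-\theta\|^2\le v_*d$.

**Lemma B.1 (Deleting Bits).** *There is $q>0$ such that the following holds for all large $k$, all $d\ge e^k$ and all $t\le\kappa d^2$. If an estimator at time $t$ succeeds with probability $\beta\ge e^{-\kappa d}$, then some estimator at time $t'=\max(0,t-\lfloor d/k^2\rfloor)$ succeeds with probability at least $q\beta$.*

**Proof.** Let $Q$ be $P$ conditioned on success. Put
$$m=\mathbb E_Q[\theta\mid y,\Pi_t,s,G],\qquad m'=\mathbb E_Q[\theta\mid y,\Pi_{t'},s,G].$$
The deleted bits have entropy at most $d/k^2$. By (3), $\mathbb E_Q\|m-m'\|^2\le2d/k$.

Fix $v_2\in(v_1,v_*)$. Theorem 3.2 and orthogonality give $\mathbb E_Q\|\theta-m'\|^2\le v_2d$ for large $k$. By Markov's inequality,
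$$Q(\|\theta-m'\|^2\le v_*d)\ge q:=1-v_2/v_*.$$
The same event has $P$-probability at least $q\beta$.

It remains to express $m'$ through $G'$. Replace $G$ by
$$(s/\varepsilon)G'+\sqrt{s-s^2/\varepsilon}\,Z'',$$
with $Z''$ a fresh standard Gaussian vector. This preserves the $P$-law of $(\theta,y,\Pi_{t'},s,G)$. Some fixed value of $(s,Z'')$ then gives the required estimator. ∎

**Lemma B.2 (Empty Transcript).** *There is $c_1>0$ such that, for all large $k$ and $d$, every estimator at time $0$ succeeds with probability at most $e^{-c_1d}$.*

**Proof.** We have $v_*<\Psi(v_*)\le\operatorname{Var}(\mu)$. For a deterministic $x$, let $e$ be a unit vector parallel to $x-\mathbb E\theta$. Then
$$\|\theta-x\|^2\ge\|\theta-\mathbb E\theta\|^2-\langle\theta-\mathbb E\theta,e\rangle^2.$$
Sub-Gaussian concentration gives $P(\|\theta-x\|^2\le v_*d)\le e^{-c_0d}$, uniformly in $x$, for some $c_0>0$.

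Given $\theta$, we have $\zeta\sim N(0,(\sigma^2+\rho)I_n)$. Compare with the experiment in which $\zeta\sim N(0,(\sigma^2+1)I_n)$ is independent of $\theta$, and the $\theta$-part of $G'$ is pure noise. In that experiment, the estimator is independent of $\theta$.

Given $\theta$ with $|\rho-1|\le\delta$, where $\delta$ is small, the likelihood ratio has second moment at most $e^{C\delta^2n+2\varepsilon d}$. The success probability is therefore at most
$$P(|\rho-1|>\delta)+\exp\big((C\delta^2n+2\varepsilon d-c_0d)/2\big).$$
Take $\varepsilon\le c_0/4$ and $\delta$ a small constant. ∎

**Proof of Theorem 4.1.** Choose $v_*>v$ with $\Psi(v_*)>v_*$. By Lemma 2.1, this inequality still holds at the noise level $\sigma'$ of Lemma 3.1 when $\eta$ is small. Run the given protocol on $\widehat W$ at noise level $\sigma'$. By Lemma 3.1 with a small constant $\delta$, it suffices to prove an exponential bound in this smoothed model. We may fix the seed.

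Fix $k$ large enough for Lemmas B.1 and B.2. For small $c$, each player has at most $n/L$ rows. Assign the players, one at a time, to the currently smallest of $L$ groups. Each group gets at most $2n/L$ rows, and we treat it as a single player.

Suppose the protocol has at most $cd^2$ bits, with $c\le\kappa$, and succeeds with probability at least $e^{-cd}$. For large $d$, at most $2ck^2d+1$ applications of Lemma B.1 reach time $0$. Choose $c$ so small that, for all large $d$,
$$e^{-cd}q^{2ck^2d+1}>e^{-\min(\kappa,c_1)d}.$$
Then the hypothesis of Lemma B.1 holds at every application, and the final estimator contradicts Lemma B.2. ∎

**Proof of Corollary 4.2.** Let $c'$ be the constant in Theorem 4.1. Split the stream into $L'=O(\alpha/c'+1)$ consecutive segments of at most $c'd$ rows, one for each player. In every pass, each player runs the learner on its segment and writes the resulting state on the board. This uses $L'pM$ bits. Take $c=c'/L'$. ∎

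## C Proofs for Section 4.2

We simulate exact queries to $\widehat W$ with finitely many bits from players who hold $W$. The device is dithered quantization with a random scale (Wilson, 2000; Agustsson and Theis, 2020).

**Proof of Theorem 4.3.** Choose $v_*$, $\eta$ and $\sigma'$ as in the proof of Theorem 4.1. Run the query algorithm on $\widehat W$ at noise level $\sigma'$. Split the rows of $W$ among a constant number of players, small enough for Theorem 4.1 at that noise level.

*Orthogonalizing the queries.* Each product is determined by $O(d)$ linear functionals of $\widehat W$, each supported on one player's rows. Apply Gram–Schmidt within each block, in the Frobenius inner product. The algorithm then needs only the values $\langle\widehat W,E_l\rangle$ for adaptively chosen orthonormal matrices $E_l$. There are at most $T=o(d^2)$ of these.

Each $E_l$ is determined by $y$, the seed and the earlier answers, and it is orthogonal to the earlier matrices. Hence $\langle W',E_l\rangle$ is standard Gaussian given $(\theta,W,y)$, the seed and the past. The $l$-th answer is therefore
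$$w_l+N(0,\eta),\qquad w_l=\sqrt{1-\eta}\,\langle W,E_l\rangle,$$
with fresh noise. One player knows $w_l$.

*Simulating an answer.* Use shared independent variables $U_l\sim\mathrm{Unif}[-\frac12,\frac12]$ and $\tau_l=2\sqrt\eta\,R_l$, where $R_l$ is the length of a standard Gaussian vector in $\mathbb R^3$. The player writes the integer
$$j_l=\operatorname{round}(w_l/\tau_l+U_l),$$
and the answer is taken to be $\tau_l(j_l-U_l)$.

Given $\tau_l$, the data and the past, this answer differs from $w_l$ by a uniform variable on $[-\tau_l/2,\tau_l/2]$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Averaging over $\tau_l$ therefore makes the difference exactly $N(0,\eta)$.

*Counting bits.* In signed unary, $j_l$ takes at most $3+|w_l|/\tau_l$ bits. The variable $\tau_l$ is independent of $w_l$, and $\mathbb E[1/\tau_l]<\infty$. Also $\sum_lw_l^2\le\|W\|_F^2$. The expected total number of bits is at most
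$$C\big(T+\sqrt{Tnd}\big)=o(d^2).$$
Stopping the protocol after $cd^2$ bits thus changes its output with probability $o(1)$. By Theorem 4.1, the algorithm succeeds with probability $o(1)$ under $P'$.

Finally, apply Lemma 3.1 with $\delta=a/\sqrt d$. By Chebyshev's inequality, the success probability in the original model has limit superior at most $C/a^2$. Let $a\to\infty$. ∎
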